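\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\square$\medskip}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\vt}{\vartheta}

\title{Convergence of the V-cycle for stable ghost-point schemes\\ on grids refined towards a curved Dirichlet boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a V-cycle convergence theory for ghost-point discretizations of the Dirichlet Poisson problem on quadtree and octree grids. The whole boundary lies on the finest level, and the grid is arbitrary outside a band of a fixed number of cells on each level. We assume two properties of uniform grids: the scheme is stable, and its relaxation satisfies a resolvent condition that excludes growing modes. If the band width and the number of sweeps exceed a threshold independent of the grid, then the V-cycle converges uniformly in the number of levels, at linear cost and without extra boundary relaxations. Its contraction number is at most that of a symmetric cycle without ghost points, plus a prescribed tolerance. We verify both assumptions on $C^1$ domains in 2D and 3D for multilinear interpolation of the boundary condition and sufficiently small relaxation parameters. For the quadratic stencil, and for the undamped parameters of the Boundary Local Fourier Analysis, the result remains conditional.
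\end{abstract}

\section{Introduction}

Ghost-point methods solve elliptic equations on curved domains with a Cartesian grid. The standard stencil is used at every internal point, and each ghost point carries an equation that interpolates the boundary condition \cite{CR}. In a multigrid (MG) solver these equations are relaxed together with the internal ones, and the resulting boundary effects are usually damped by extra sweeps near the boundary. On a uniform grid such sweeps cost little.

With Adaptive Mesh Refinement (AMR), however, most of the unknowns may lie near the boundary. This led Coco, Mazza and Semplice \cite{CMS} to look for a method that needs no extra sweeps and whose convergence factor is not degraded by the ghost points. They chose the relaxation parameters by a Boundary Local Fourier Analysis (BLFA) of a flat, grid-aligned boundary, tested the two-grid method on uniform grids, and left AMR to future work. In 2D a grid refined towards the boundary has $N\simeq h^{-1}$ unknowns, and a W-cycle on it takes order $N\log N$ operations. The cycle to analyze is therefore the V-cycle.

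The available theories do not cover this cycle. Hackbusch's theory \cite{Ha} admits nonsymmetric difference schemes, but for these it yields W-cycle convergence. The justification of Fourier analysis on general domains in \cite{Br,St} uses additional boundary processing. Uniform V-cycle bounds are known for symmetric Galerkin methods on locally refined meshes \cite{BP,HWZ} and on domains that the coarse grids do not resolve \cite{KY}. They are also known for symmetric nonconforming methods with sufficiently many sweeps \cite{Bre}, and for nonsymmetric terms of lower order \cite{BKP}. Here the nonsymmetry has the size of the principal part on every level, the coarse operators are rediscretized, and restriction is not the transpose of interpolation. Rediscretized V-cycles can diverge even when the W-cycle converges \cite{Wo}. For the ghost-point matrices themselves, \cite{CERSS} gives norm estimates in 1D and spectral distributions in 2D. Octree solvers for irregular boundaries are studied numerically in \cite{TRG,TS}; see \cite{DC,BM} for unfitted finite elements.

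In this paper we reduce the multilevel adaptive problem to two stability conditions on single uniform grids, one for the scheme and one for its relaxation. Under these conditions, the V-cycle for the Dirichlet problem contracts at least as fast as a symmetric cycle without ghost points, up to any tolerance $\varepsilon>0$ (Theorem~\ref{th:main}). The domain need only be Lipschitz, the tree need not be graded, and the transfer operators may be any bounded local operators near the boundary. We require each level to cover a band of at least $n_0$ cells around the whole boundary, and this band to be relaxed at least $n_0$ times, where $n_0$ depends on $\varepsilon$ but not on the grid. The reason behind the result is that, after smoothing, only a small part of the energy of the error lies next to the boundary, and these parts are summable over the levels.

We then verify both conditions for the bilinear and trilinear schemes on $C^1$ domains, with sufficiently small relaxation parameters (Theorem~\ref{th:lin}). For these schemes we also give a variant, with ghost points on the finest level only, for which one pre- and one post-smoothing sweep suffice (Proposition~\ref{pr:one}). We do not verify the conditions for the $3^d$-point stencil and the undamped BLFA parameters tested in \cite{CMS}, and our thresholds are not explicit.

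The method and the results are stated in \S\ref{sec:method}. We study the relaxation in \S\ref{sec:relax}, the V-cycle in \S\ref{sec:V} and the multilinear scheme in \S\ref{sec:lin}. Conclusions follow in \S\ref{sec:concl}.

\section{Ghost-point method on adaptive grids}\label{sec:method}

\subsection{Grids and discretization}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain. We solve
\[
-\Delta u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma=\partial\Omega .
\]
The grid of level $k$ is $x_0+h_k\mathbb Z^d$, where $h_k=2^{-k}h_0$ and $h_0$ is below a threshold depending on $\Omega$. A node is \emph{internal} if it lies in $\Omega$. It is a \emph{ghost point} if it is not internal but one of its $2d$ neighbours is. Internal and ghost points form the set $\cA_k$ of active nodes. For a set $Z$ of nodes, $W(Z)$ is the span of the multilinear hat functions $\varphi_x$, $x\in Z$. On level $k$ we write
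\[
(u,v)=h_k^{d-2}\sum_xu(x)\overline{v(x)},\qquad |u|^2=(u,u),\qquad \|u\|=\|\nabla u\|_{L^2(\mathbb R^d)},
\]
and $|u|_Y$ when only nodes in $Y$ are counted. The boundary strips are
$\Sigma_k^\lambda=\{x:\dist(x,\Gamma)\le\lambda h_k\}$.

Fix a constant $\kappa\ge10$. At a ghost point $G$ the boundary condition is $B_ku(G)=g(Q_G)$, where $Q_G$ is a closest point of $\Gamma$. Here $B_ku(G)$ is any real combination of values at active nodes within distance $\kappa h_k$ of $G$, with coefficients bounded by $\kappa$. The matrix $M_k$ of the uniform grid is
\[
M_ku(x)=2d\,u(x)-\sum_{y\sim x}u(y)\quad(x\text{ internal}),\qquad M_ku(G)=B_ku(G).
\]

An adaptive grid is given by regions $\mathbb R^d=\cR_0\supset\cR_1\supset\dots\supset\cR_L$. For $k\ge1$, $\cR_k$ is a finite union of closed cells of level $k-1$, which are subdivided. We only require
\begin{equation}\label{eq:band}
\Sigma_k^{w+2}\subset\cR_k\qquad(1\le k\le L)
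\end{equation}
for some \emph{band width} $w\ge\kappa$. Cut the tree at level $k$, and let $X_k$ be the space of continuous, compactly supported functions that are multilinear on each of its leaves. Let $a_k(u,v)$ be $\int\nabla u\cdot\nabla v$ evaluated by the trapezoidal rule on each leaf. This gives the usual $(2d+1)$-point stencil wherever the grid is uniform. We have
\[
\|u\|^2\le\|u\|_k^2:=a_k(u,u)\le3^{d-1}\|u\|^2 .
\]
Since $(\partial_iu)^2$ is convex in each variable on a leaf, $s_k=a_{k-1}-a_k$ is positive semidefinite on $X_{k-1}$. We write $s_k(u)=s_k(u,u)$.

Let $U_k$ consist of the functions of $X_k$ that vanish at the inactive nodes of level $k$, and set
\[
m_k=a_k+p_k,\qquad p_k(u,v)=\sum_{G}v(G)\big(h_k^{d-2}B_ku(G)-a_k(u,\varphi_G)\big).
\]
The discrete problem is the linear system of the form $m_L$ on $U_L$. Test functions vanishing at the ghost points give the discrete Poisson equation, and $\varphi_G$ gives the boundary condition at $G$. Let $Z_k$ be the set of active nodes whose hat function is supported in $\cR_k$. It contains the band $Y_k=\cA_k\cap\Sigma_k^w$, and $m_k(u,v)=(M_ku,v)$ for $v\in W(Z_k)$.

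\subsection{Multigrid method}

\paragraph*{Relaxation scheme.}
Fix any ordering of $\cA_k$. A sweep over $Z\subset Z_k$ visits its nodes in this order. It performs a Gauss--Seidel step at internal points and, as in \cite{CR,CMS}, the step
\[
u(G)\leftarrow u(G)+\Delta\tau_G\,\big(g(Q_G)-B_ku(G)\big)
\]
at ghost points. The parameters $\Delta\tau_G$ lie in a fixed compact subset of $(0,\infty)$. The preconditioner $P_k$ is the lower triangular part of $M_k$, with the diagonal entry at $G$ replaced by $1/\Delta\tau_G$.

The pre-smoothing step consists of $\nu_1\ge1$ sweeps over $Z_k$, followed by $\nu_b\ge0$ extra sweeps over $Y_k$. The post-smoothing step is the same with $\nu_2\ge1$. The strategy of \cite{CMS} has $\nu_b=0$, and that of \cite{CR} has $\nu_b>0$.

\paragraph*{Transfer operators.}
Interpolation is a linear map $\cI_k:U_{k-1}\to U_k$, and restriction is the transpose of a linear map $\cJ_k:U_{k-1}\to U_k$. Both $\cI_kv$ and $\cJ_kv$ equal $v$ at the nodes outside $\Sigma_k^\kappa$. At a node $x\in\Sigma_k^\kappa$ they are bounded by $\kappa\max\{|v(y)|:y\text{ a node},\ |y-x|\le\kappa h_k\}$. Away from $\Gamma$ this is multilinear interpolation with full weighting. The boundary treatment of \cite{CR,CMS} is included, if its extrapolations take a fixed number of steps.

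\paragraph*{V-cycle.}
Let $e_L=e$ be the initial error. For $k=L,\dots,1$, pre-smoothing maps $e_k$ to $\bar e_k$, and the exact solution $e_{k-1}\in U_{k-1}$ of the coarse problem satisfies
\begin{equation}\label{eq:coarse}
m_{k-1}(e_{k-1},v)=m_k(\bar e_k,\cJ_kv)\qquad(v\in U_{k-1}).
\end{equation}
Level $0$ is solved exactly and leaves the error $f_0=0$. For $k=1,\dots,L$, post-smoothing maps
\[
\bar f_k=\bar e_k-\cI_kx_k,\qquad x_k=e_{k-1}-f_{k-1},
\]
to $f_k$. The error after the cycle is $Ee=f_L$.

If residuals and corrections are stored at the vertices of each leaf, then all operations of level $k$ involve only cells in $\cR_k$. Apart from the coarsest solve, a cycle therefore costs $O((\nu_1+\nu_2+\nu_b)N)$, where $N$ is the number of leaves in $\cR_1$.

\begin{defn}
A node of level $k$ is \emph{excluded} if it is not internal, or if $k<L$ and it lies in $\Sigma_k^2$. The function $u^\circ$ is obtained from $u$ by setting the excluded nodal values to zero. The spaces $U_k^\circ=\{u^\circ:u\in U_k\}$ are nested. The \emph{ghost-free cycle} is the V-cycle on these spaces with the symmetric forms $a_k$, with $\cI_k$ and $\cJ_k$ the inclusions, and with the same sweeps over the sets $Z_k^\circ\subset Z_k$, $Y_k^\circ\subset Y_k$ of non-excluded nodes. We denote by $\rho^\circ$ the norm of its error operator $E^\circ$ in $\|\cdot\|_L$.
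\end{defn}

\subsection{Main results}

Our two conditions concern uniform grids only. Their constants must not depend on $k$.
\begin{itemize}
\item[(S)] \emph{Stability of the scheme.} For $Z=\cA_k$,
\begin{equation}\label{eq:infsup}
\|u\|\le C\sup_{v\in W(Z)}\frac{(M_ku,v)}{\|v\|}\qquad(u\in W(Z)).
\end{equation}
\item[(R)] \emph{Stability of the relaxation.} For every $r>0$ there is $C_r$ such that
$|u|\le C_r|(P_k+\zeta^{-1}M_k)u|$ for all complex $u\in W(\cA_k)$, whenever $|1+\zeta|\ge1$ and $|\zeta|\ge r$.
\end{itemize}
Condition (R) is of Godunov--Ryabenkii type: the iteration matrices have no approximate eigenvalue $z=1+\zeta\neq1$ with $|z|\ge1$.

\begin{theorem}\label{th:main}
Consider any adaptive grid satisfying \eqref{eq:band}.
\begin{itemize}
\item[(i)] There is $\rho_*<1$, depending only on $\Omega$, such that $\rho^\circ\le\rho_*$.
\item[(ii)] Assume {\rm(S)} and {\rm(R)}. For every $\varepsilon>0$ there are $n_0,\mu,K$, independent of $L$ and of the regions $\cR_k$, with the following property. If
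\[
w\ge n_0,\qquad\max\{\nu_1,\nu_b\}\ge n_0,\qquad\max\{\nu_2,\nu_b\}\ge n_0,
\]
then the problems on all levels are uniquely solvable and
\[
\tn{Ee}\le(\rho^\circ+\varepsilon)\,\tn e,\qquad\text{where }\ \tn e=\|e\|_L+K\|\nabla e\|_{L^2(\Sigma_L^\mu)}.
\]
\end{itemize}
\end{theorem}

The norm $\tn\cdot$ is uniformly equivalent to the energy norm. Hence the error is reduced by a factor $\epsilon$ in $O(N\log(1/\epsilon))$ operations. One may take $\nu_b=0$ with enough ordinary sweeps, or $\nu_1=\nu_2=1$ with a fixed number of extra sweeps.

In the \emph{multilinear scheme} (stencil size $s=2$ in \cite{CMS}), $B_ku(G)$ is the value at $Q_G$ of the multilinear interpolant on the cell that has $G$ as a vertex and contains $Q_G$. If a vertex is inactive, its value is replaced by any bounded combination of nearby active values.

\begin{theorem}\label{th:lin}
Let $\Omega$ be of class $C^1$ and use the multilinear scheme. There are $h_*,\tau_0>0$ such that {\rm(S)} holds if $h_0\le h_*$, and {\rm(R)} holds if moreover $\Delta\tau_G\le\tau_0$ for all $G$.
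\end{theorem}

Below, $\lesssim$ hides constants independent of $k$, $L$, the regions $\cR_k$, $w$ and the numbers of sweeps.

\section{Relaxation near the boundary}\label{sec:relax}

\subsection{Boundary strips}

Let $\beta_k^\lambda(u)=\|\nabla u\|_{L^2(\Sigma_k^\lambda)}$ and $\varrho=1+\dist(\cdot,\Gamma)/h_k$. We omit the index $k$ when it is fixed. We use freely that $\|v\|\lesssim|v|$ for multilinear functions of level $k$.

\begin{lemma}\label{le:basic}
Let $\lambda\ge1$.
\begin{itemize}
\item[(a)] If $u$ is continuous, multilinear on the cells of level $k$ and zero outside $\Omega\cup\Sigma_k^6$, then
\[
h_k^{-1}\|u/\varrho\|_{L^2}\simeq|u/\varrho|\lesssim\|u\|,\qquad|u/\varrho|_{\Sigma^\lambda}\lesssim\beta^{C\lambda}(u).
\]
\item[(b)] Let $u\in X_j$, $j<k$, and $v\in W(Z_k)$. Then
\[
\beta_k^\lambda(u)^2\lesssim\lambda2^{j-k}\|u\|^2,\qquad s_k(u)\lesssim4^{j-k}\|u\|^2,\qquad|a_k(u,v)|\lesssim2^{(j-k)/2}\|u\|\,|v|.
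\]
\item[(c)] Let $u_k\in X_k$ and $T=\|u_0\|^2+\sum_k\|u_k-u_{k-1}\|^2$. Then
\[
\sum_k\beta_k^\lambda(u_k)^2\lesssim\log^2(2\lambda)\,T,\qquad\sum_ks_k(u_{k-1})\lesssim T .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply the one-dimensional Hardy inequality along the vertical lines of the Lipschitz charts of $\Gamma$, starting from a point within $Ch_k$ of $\Gamma$ where $u$ vanishes. Away from $\Gamma$ use Friedrichs' inequality. If $\lambda h_k$ exceeds the size of the charts, then $\Sigma^{C\lambda}$ contains the support of $u$.

(b) A cell of level $j$ meets $\Sigma_k^\lambda$ in a fraction $O(\lambda2^{j-k})$ of its volume, and $\nabla u$ is a polynomial there. This gives the first bound. Next, $s_k(u)$ is at most the quadrature error of $a_{k-1}(u,u)$ on $\cR_k$. This error is $O(h_k^2)$ times the cellwise integral of $|\nabla^2u|^2$, and the inverse inequality on level $j$ gives the second bound. Finally, the discrete Laplacian of $u$ vanishes except on the faces of cells of level $j$. Each face carries $O(2^{(k-j)(d-1)})$ nodes, where its value is $O(h_k)$ times the maximum of $|\nabla u|$ on the adjacent cells. Summing the squares gives the third bound.

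(c) Write $u_k=u_0+\sum_{j\le k}(u_j-u_{j-1})$. Use (b), the trivial bound $\beta_k^\lambda\le\|\cdot\|$ and Young's convolution inequality.
\end{proof}

By (a) we can fix $\mu_0\ge3\kappa$ such that $\beta_k:=\beta_k^{\mu_0}$ satisfies $|u|_{\Sigma_k^{3\kappa}}\lesssim\beta_k(u)$ on $U_k$ and on $U_{k-1}$. Consequently $|Mu|\lesssim\|u\|$ and
\begin{equation}\label{eq:pert}
|p(u,v)|\lesssim\beta(u)\beta(v),\qquad\|u-u^\circ\|\lesssim\beta(u),\qquad\|\cI x-x\|+\|\cJ x-x\|\lesssim\beta(x).
\end{equation}
The three differences in \eqref{eq:pert} are supported in $\Sigma^{\mu_0}$. Thus $\beta$ controls everything that distinguishes the method from the ghost-free cycle. The next lemma shows that $\beta$ is small when the residual is small. It uses the classical device of conjugating the operator with a small power of the distance to the boundary.

\begin{lemma}\label{le:decay}
Suppose that \eqref{eq:infsup} holds for a set $Z\subset\cA_k$. There is $\sigma>0$ such that, for $u\in W(Z)$, $\mu\ge1$ and $\lambda\ge\mu+2$,
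\[
\beta^\mu(u)\le C_\mu\lambda^{-\sigma}\big(\beta^{C\lambda}(u)+\lambda|Mu|_{Z\cap\Sigma^\lambda}\big).
\]
\end{lemma}

\begin{proof}
For $0<\sigma\le1$ let $\eta=\max\{1,(\lambda/\varrho)^\sigma\}$ and $\omega=\eta-1$. Products are taken nodewise. If $|x-y|\le\kappa h$, then $|\omega_x-\omega_y|\lesssim\sigma\eta_x/\varrho_x$, and this difference vanishes unless $x,y\in\Sigma^{\lambda+\kappa}$. For $v\in W(Z)$,
\[
(M(\omega u),v)-(Mu,\omega v)=h^{d-2}\sum_{x,y}M_{xy}(\omega_y-\omega_x)u_yv_x .
\]
The two terms of an edge joining internal nodes add up to
\[
(\omega_x-\omega_y)\big[u_y(v_x-v_y)-v_y(u_x-u_y)\big].
\]
All other terms involve a ghost point, and there $\varrho\lesssim1$. Put $b=\|\omega u\|+\beta^{C\lambda}(u)$. Lemma~\ref{le:basic}(a) gives $|\eta u/\varrho|_{\Sigma^{\lambda+\kappa}}\lesssim b$ and $|v/\varrho|\lesssim\|v\|$. Moreover,
\[
\eta_x(u_x-u_y)=(\omega u)_x-(\omega u)_y+(\omega_y-\omega_x)u_y+u_x-u_y .
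\]
The whole sum is therefore $O(\sigma b\|v\|)$. Since $\omega\varrho\le\lambda$, we also have $|(Mu,\omega v)|\lesssim\lambda|Mu|_{Z\cap\Sigma^\lambda}\|v\|$. Apply \eqref{eq:infsup} to $\omega u$ and fix $\sigma$ small. This gives $b\lesssim\beta^{C\lambda}(u)+\lambda|Mu|_{Z\cap\Sigma^\lambda}$. Finally, $\beta^\mu(u)\lesssim|u|_{\Sigma^{\mu+2}}\le C_\mu\lambda^{-\sigma}b$.
\end{proof}

Assume (S). By \eqref{eq:pert} and Lemma~\ref{le:decay} with $Z=\cA_k$, there is $\lambda_0$ such that $|p(u,u)|\le\frac12\|u\|^2+C|Mu|^2_{\Sigma^{\lambda_0}}$. For $w\ge\lambda_0$ this yields
\begin{equation}\label{eq:garding}
\tfrac12\|u\|^2\le m_k(u,u)+C|M_ku|_{Y_k}^2\qquad(u\in U_k).
\end{equation}
Now $|M_ku|_{Y_k}\lesssim\sup_{v\in W(Y_k)}m_k(u,v)/\|v\|$. Hence $m_k$ is nonsingular on $U_k$, and \eqref{eq:infsup} also holds for $Z=Z_k$ and $Z=Y_k$.

\subsection{Smoothing property}

In this subsection, $M$ and $P$ acting on $W(Z)$ denote the principal submatrices on $Z$. If $u$ vanishes at the ghost points, then
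\begin{equation}\label{eq:GS}
\operatorname{Re}(Pu,u)=d|u|^2+\tfrac12\|u\|_k^2 .
\end{equation}
For $|1+\zeta|\ge1$, $\zeta\ne0$, we have $\operatorname{Re}\zeta^{-1}\ge-\frac12$. For such $u$ it follows that
\begin{equation}\label{eq:accr}
\operatorname{Re}\big((P+\zeta^{-1}M)u,u\big)\ge d|u|^2 .
\end{equation}

\begin{lemma}\label{le:near}
Let $\gamma$ be a bounded weight, equal to $1$ at internal points and at least $1$ at ghost points. Suppose that, for some $Y\subset Z$ and $c,C_0>0$,
\[
c\|u\|^2\le(Mu,\gamma u)+C_0|Mu|_Y^2\qquad\text{for all real }u\in W(Z).
\]
Then there is $\zeta_0>0$ such that $|\zeta||u|\lesssim|(\zeta P+M)u|_Z$ for $|1+\zeta|\ge1$, $|\zeta|\le\zeta_0$ and complex $u\in W(Z)$. If $Y$ contains no ghost point and $\Delta\tau_G\le1$, then $\zeta_0$ does not depend on the $\Delta\tau_G$.
\end{lemma}

\begin{proof}
Split $u=u^I+u^G$ into internal and ghost values. Then $\|u^I\|+|u^G|\lesssim\|u\|$. Along an edge,
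\[
u_y^I\overline{u_x^I}=\tfrac12(|u_x^I|^2+|u_y^I|^2)+O\big((|u_x^I|+|u_y^I|)\,|u_x^I-u_y^I|\big).
\]
Hence $(Pu,\gamma u)=n+O(|u|\,\|u\|)$, where $n=d|u^I|^2+(\Delta\tau^{-1}u^G,\gamma u^G)\gtrsim|u|^2$. The remainder does not involve $\Delta\tau$.

The number $q=(Mu,\gamma u)+C_0|Mu|_Y^2$ satisfies $|q|\lesssim\|u\|^2\lesssim\operatorname{Re}q$. It thus lies in a fixed sector of half-angle less than $\pi/2$. Since $\operatorname{Re}\zeta\ge-|\zeta|^2/2$, we get $|\zeta n+q|\gtrsim|\zeta||u|^2+\|u\|^2$ for small $\zeta$.

Let $F=(\zeta P+M)u$. Then $|Mu|_Y\le|F|+C|\zeta||u|$, where $C$ is independent of $\Delta\tau$ if $Y$ has no ghost point. Expanding $(F,\gamma u)$ gives
\[
|\zeta||u|^2+\|u\|^2\lesssim|F||u|+|F|^2+|\zeta|^2|u|^2+|\zeta||u|\,\|u\| .
\]
For small $\zeta$ the last two terms are absorbed. The claim follows if $|F|\le|u|$, and it is trivial otherwise.
\end{proof}

The next two lemmas hold in two settings. In the first, (S) and (R) hold, $w$ is sufficiently large, and $Z$ is $Z_k$ or $Y_k$. The second is the ghost-free cycle, with $Z=Z_k^\circ$ or $Y_k^\circ$ and any $w\ge\kappa$. There \eqref{eq:infsup} and \eqref{eq:garding} are trivial, and the constants in the bounds for $S^j$, $\|u'-u\|$ and the residuals depend only on $\Omega$.

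\begin{lemma}\label{le:ritt}
On $W(Z)$ with the norm $|\cdot|$, the operators $P^{-1}$, $S^j$ and $(j+1)S^j(I-S)$, where $S=I-P^{-1}M$, are bounded uniformly in $j\ge0$.
\end{lemma}

\begin{proof}
Let $T=P+\zeta^{-1}M$ with $|1+\zeta|\ge1$. We show that $|u|\lesssim|Tu|_Z$. For $|\zeta|\le\zeta_0$ this follows from \eqref{eq:garding} and Lemma~\ref{le:near}. For $|\zeta|\ge\zeta_0$, the ghost-free case is \eqref{eq:accr}. In the other case take a cutoff $\chi$ equal to $1$ on $\Sigma^{w/4}$, supported in $\Sigma^{w/2}$, with Lipschitz constant $4/(wh)$. Apply (R) to $\chi u$, whose image under the full matrix is supported in $Z$, and apply \eqref{eq:accr} to $(1-\chi)u$. The commutator of $T$ and $\chi$ is $O(1/w)$, so it is absorbed for large $w$.

Letting $\zeta\to\infty$ bounds $P^{-1}$. Also, $(z-S)^{-1}=((z-1)P+M)^{-1}P$ has norm $O(|z-1|^{-1})$ for $|z|>1$. This is Ritt's condition. By \cite{NZ,Ly}, a bounded operator satisfying it has $S^j$ and $(j+1)S^j(I-S)$ bounded. Applying this theorem to the direct sum of all our operators makes the bounds uniform.
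\end{proof}

Consider a smoothing step with $\nu$ ordinary and $\nu_b$ extra sweeps, which takes the error $u$ to $u'$. Let $\delta^j$ be the increments produced by its sweeps, and put
\[
D=\sum_j|\delta^j|^2,\qquad V=\sum_j\beta(\delta^j).
\]

\begin{lemma}\label{le:sweep}
Uniformly in $\nu$ and $\nu_b$, with $Z_k^\circ,Y_k^\circ$ replacing $Z_k,Y_k$ in the ghost-free case:
\begin{itemize}
\item[(a)] $\|u'-u\|^2+V^2+|Mu'|_{Z_k}^2\lesssim D$ and $|Mu'|_{Y_k}^2\lesssim D/\max\{\nu,\nu_b\}$;
\item[(b)] for every $\varepsilon>0$ there are $\mu,C_\varepsilon$ such that $V\le\varepsilon D^{1/2}+C_\varepsilon\beta^\mu(u)$;
\item[(c)] $\|u\|_k^2-\|u'\|_k^2=2dD+O(V^2+\beta(u)^2)$, with no remainder in the ghost-free case.
\end{itemize}
\end{lemma}

\begin{proof}
First consider $n$ sweeps over one set $Z$. Then $\delta^0=-P^{-1}(Mu)|_Z$ and $\delta^j=S^j\delta^0$. By Lemma~\ref{le:ritt}, $|Mu|_Z\simeq|\delta^0|$, and $|Mu'|_Z\lesssim|\delta^j|$ for every $j<n$. Thus
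\begin{equation}\label{eq:res}
|Mu|_Z^2\lesssim D,\qquad|Mu'|_Z^2\lesssim\min\{D/n,|Mu|_Z^2\}.
\end{equation}
Put $d_j=|\delta^{\lfloor j/2\rfloor}|$, so that $\sum_jd_j^2\le2D$. Lemma~\ref{le:ritt} gives $|\delta^j|\lesssim d_j$ and $|M\delta^j|_Z\lesssim d_j/(j+1)$. Then \eqref{eq:garding} gives $\|\delta^j\|\lesssim(j+1)^{-1/2}d_j$. Lemma~\ref{le:decay} with $\lambda=(j+1)^{1/2}$ improves this near the boundary to
\[
\beta^\mu(\delta^j)\le C_\mu(j+1)^{-(1+\sigma)/2}d_j ,
\]
the bound being trivial when $\lambda<\mu+2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tail}
\sum_{j\ge J}\beta^\mu(\delta^j)\le C_\mu(J+1)^{-\sigma/2}D^{1/2}.
\end{equation}
In particular $V^2\lesssim D$. Next, $\|u'-u\|_k^2\le2\sum_ja_k(\delta^j,\sum_{l\le j}\delta^l)$. Writing $a_k=m_k-p_k$ and using Hardy's inequality for sequences,
\[
\|u'-u\|^2\lesssim\sum_j\frac{d_j}{j+1}\sum_{l\le j}|\delta^l|+V^2\lesssim D .
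\]

To treat the terms $j<J$, let $\chi$ equal $1$ on $\Sigma^{\mu+2}$ and decrease linearly to $0$ over a distance $\Lambda h$. Its commutators with $P$ and $M$ are $O(1/\Lambda)$. Those with $S^jP^{-1}$, $j<J$, are therefore at most $C_J/\Lambda$. Hence
\[
\beta^\mu(\delta^j)\lesssim|\chi\delta^j|\lesssim|\chi Mu|_Z+C_J\Lambda^{-1}D^{1/2}.
\]
Choose $J$ large in \eqref{eq:tail}, then choose $\Lambda$ large, and use Lemma~\ref{le:basic}(a). For all $\mu,\varepsilon$ we obtain $\mu',C$ such that
\begin{equation}\label{eq:var}
\sum_j\beta^\mu(\delta^j)\le\varepsilon D^{1/2}+C\beta^{\mu'}(u).
\end{equation}

A single sweep $v\to v+\delta$ satisfies $m_k(v,\delta)=-(P\delta,\delta)$. By \eqref{eq:GS} and \eqref{eq:pert},
\[
\|v\|_k^2-\|v+\delta\|_k^2=2(P\delta,\delta)-\|\delta\|_k^2+2p(v,\delta)=2d|\delta|^2+O\big(\beta(\delta)^2+\beta(v)\beta(\delta)\big).
\]
Every term of the remainder contains a ghost value. Since $\beta(v)\le\beta(u)+V$, summation gives (c) for one set $Z$.

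Now combine the sweeps over $Z_k$ and over $Y_k$. Statements (a) and (c) follow by addition, using \eqref{eq:res} and $|Mu'|_{Z_k}\le|Mu|_{Z_k}+C\|u'-u\|$. For (b), apply \eqref{eq:var} to the second group of sweeps. Then bound $\beta^{\mu'}$ of its initial error by applying \eqref{eq:var} to the first group, with $\mu'$ in place of $\mu$ and a smaller $\varepsilon$.
\end{proof}

\section{Convergence of the V-cycle}\label{sec:V}

Put $g_k=\bar e_k-e_{k-1}$. For $x\in U_{k-1}$, expanding the squares gives
\begin{equation}\label{eq:id}
\|\bar e_k-x\|_k^2+s_k(x)=\|\bar e_k\|_k^2-\|e_{k-1}\|_{k-1}^2+\|e_{k-1}-x\|_{k-1}^2+2r_k(x),
\end{equation}
where $r_k(x)=a_{k-1}(e_{k-1},x)-a_k(\bar e_k,x)$. By \eqref{eq:coarse} and \eqref{eq:pert},
\begin{equation}\label{eq:r}
|r_k(x)|\lesssim\big(\beta_k(\bar e_k)+\beta_{k-1}(e_{k-1})\big)\beta_{k-1}(x).
\end{equation}
For the ghost-free cycle, $r_k=0$.

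Let $\cD$ and $\cV$ be the sums of $D$ and of $V^2$ over all $2L$ smoothing steps. Let $D_k$ belong to the pre-smoothing step of level $k$. For $\mu\ge\mu_0$ define
\[
\cB=\sum_{k=1}^L\big(\beta_k^\mu(\bar e_k)^2+\beta_{k-1}^\mu(e_{k-1})^2+\beta_k^\mu(f_k)^2\big).
\]
By \eqref{eq:pert}, $\sum_k\beta_k^\mu(\bar f_k)^2\lesssim\cB$ as well. Use \eqref{eq:id} with $x=x_k$ and with $x=e_{k-1}$, and sum over $k$ with the help of Lemma~\ref{le:sweep}(c). We obtain
\begin{align}
\|f_L\|_L^2+\|e_0\|_0^2+2d\,\cD&\le\|e\|_L^2+O(\cV+\cB+\beta_L(e)^2),\label{eq:en1}\\
\|e_0\|_0^2+\sum_k\big(2dD_k+\|g_k\|_k^2+s_k(e_{k-1})\big)&=\|e\|_L^2+O(\cV+\cB+\beta_L(e)^2).\label{eq:en2}
\end{align}
The constants do not depend on $\mu$. For the ghost-free cycle both remainders vanish.

\subsection{Case without ghost points}

We need a stable decomposition. Its construction uses the interpolant of Scott and Zhang \cite{SZ} and a truncation at the boundary in the spirit of \cite{KY}.

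\begin{lemma}\label{le:dec}
For $y\in U_L^\circ$ there are $y_k\in U_k^\circ$ with $y_L=y$, $y_k-y_{k-1}\in W(Z_k^\circ)$ and
\[
\|y_0\|^2+\sum_k|y_k-y_{k-1}|^2\lesssim\|y\|^2,
\]
where the $k$-th difference is measured on level $k$.
\end{lemma}

\begin{proof}
For each node $x$ of level $k<L$ choose an adjacent cell of level $k$, not contained in $\cR_{k+1}$ whenever possible. Let $\Pi_ky(x)$ be the value at $x$ of the $L^2$ projection of $y$ onto the multilinear polynomials on this cell. Put $\Pi_Ly=y$.

On every cell of level $k$ not contained in $\cR_{k+1}$, the function $y$ is multilinear, so $\Pi_ky=y$ there. Hence $\Pi_ky\in X_k$, and $\Pi_ky-\Pi_{k-1}y$ vanishes outside $\cR_k$. The $\Pi_k$, $k<L$, are $L^2$-bounded and $H^1$-stable projections onto the multilinear functions of the uniform grids. Split $y$ in frequency at $|\xi|=1/h_k$, and approximate the low part to second order. This gives
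\[
\sum_k|\Pi_ky-\Pi_{k-1}y|^2\lesssim\int\sum_kh_k^{-2}\min\{1,h_k^4|\xi|^4\}\,|\hat y(\xi)|^2d\xi\lesssim\|y\|^2 .
\]
Set $y_k=(\Pi_ky)^\circ$. The difference $y_k-\Pi_ky$ is supported in $\Sigma_k^6\subset\cR_{k+1}$. By Lemma~\ref{le:basic}(a) on level $L$,
\[
\sum_{k<L}|y_k-\Pi_ky|^2\lesssim\sum_{k<L}h_k^{-2}\|y\|_{L^2(\Sigma_k^6)}^2\lesssim\int\frac{y^2}{(h_L+\dist(\cdot,\Gamma))^2}\lesssim\|y\|^2 .
\]
The two estimates prove the claim.
\end{proof}

\noindent{\it Proof of Theorem~\ref{th:main}(i).}
Let $\Theta=\|e_0\|_0^2+2d\sum_kD_k$. By \eqref{eq:en1}, $\|f_L\|_L^2\le\|e\|_L^2-\Theta$. It remains to show that $\|e\|_L^2\lesssim\Theta$.

Put $c_k=\sum_{1\le j\le k}(e_j-\bar e_j)$ and $z_k=e_k-c_k$. Then $z_0=e_0$, $z_k-z_{k-1}=g_k$ and $\bar e_k=z_k+c_{k-1}$. The identity $r_k=0$ becomes
\begin{equation}\label{eq:z}
a_k(z_k,v)-a_{k-1}(z_{k-1},v)=s_k(c_{k-1},v)\qquad(v\in U_{k-1}^\circ).
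\end{equation}
Let $\xi_k=\sum_{j\le k}2^{(j-k)/2}D_j^{1/2}$, so that $\sum_k\xi_k^2\lesssim\Theta$. Lemmas~\ref{le:basic}(b) and \ref{le:sweep}(a) give
\[
s_k(c_{k-1})\lesssim\xi_k^2,\qquad|a_k(z_k,v)|\lesssim\xi_k|v|\quad(v\in W(Z_k^\circ)).
\]
Decompose $y=z_L$ by Lemma~\ref{le:dec}. By \eqref{eq:z} and Lemma~\ref{le:basic}(c),
\[
\|z_L\|_L^2=a_0(e_0,y_0)+\sum_k\big(a_k(z_k,y_k-y_{k-1})+s_k(c_{k-1},y_{k-1})\big)\lesssim\Theta^{1/2}\|z_L\| .
\]
Taking $v=z_{k-1}$ in \eqref{eq:z} gives
\[
\|z_k\|_k^2-\|z_{k-1}\|_{k-1}^2=\|g_k\|_k^2+s_k(e_{k-1})-s_k(c_{k-1}).
\]
Therefore $\sum_k(\|g_k\|_k^2+s_k(e_{k-1}))\lesssim\Theta$, and \eqref{eq:en2} yields $\|e\|_L^2\lesssim\Theta$.
\hfill$\square$

\subsection{Case with ghost points}

\noindent{\it Proof of Theorem~\ref{th:main}(ii).}
Solvability was shown after \eqref{eq:garding}. Let $\varepsilon$ be small, and take $\mu\ge\mu_0$ as in Lemma~\ref{le:sweep}(b). Then
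\begin{equation}\label{eq:Vsum}
\cV\le2\varepsilon^2\cD+C_\varepsilon\big(\cB+\beta_L^\mu(e)^2\big).
\end{equation}

\emph{Step 1: energy bound.} We may assume that $\mu$ also serves in \eqref{eq:Vsum} for a fixed value $\varepsilon_0$, small enough to absorb $\cD$ in \eqref{eq:en1}. Then \eqref{eq:en1} and \eqref{eq:en2} give
\begin{equation}\label{eq:T}
\cD+\|e_0\|^2+\sum_k\|g_k\|^2\lesssim\|e\|^2+\cB,
\end{equation}
with a constant independent of $\varepsilon$ and $\mu$. We have
\[
e_k-e_{k-1}=(e_k-\bar e_k)+g_k,\qquad f_k-f_{k-1}=(f_k-\bar f_k)+g_k-(\cI_kx_k-x_k).
\]
By Lemma~\ref{le:sweep}(a) and \eqref{eq:pert}, Lemma~\ref{le:basic}(c) thus applies with $T\lesssim\|e\|^2+\cB$ to each of the sequences $e_k$, $f_k$ and $\bar e_k$ (with $\bar e_0=e_0$).

\emph{Step 2: the boundary energy is small.} Let $\lambda\ge\mu+2$ and $n_0\ge2\lambda+2$. By Lemma~\ref{le:sweep}(a),
\[
\sum_k\big(|M_k\bar e_k|_{Y_k}^2+|M_kf_k|_{Y_k}^2\big)\lesssim\cD/n_0 .
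\]
If $x\in\cA_{k-1}\cap\Sigma_{k-1}^\lambda$, then $\cJ_k\varphi_x\in W(Y_k)$. So \eqref{eq:coarse} gives $|M_{k-1}e_{k-1}|_{\Sigma_{k-1}^\lambda}\lesssim|M_k\bar e_k|_{Y_k}$. Apply Lemma~\ref{le:decay}, with $Z$ the set of all active nodes, to each term of $\cB$. With Step 1 we find
\[
\cB\le C_\mu\big(\lambda^{-2\sigma}\log^2(2\lambda)+\lambda^2/n_0\big)\big(\|e\|^2+\cB\big).
\]
Given $\varepsilon'\in(0,1)$, choose first $\lambda$ and then $n_0$ so large that
\begin{equation}\label{eq:Bsmall}
\cB\le\varepsilon'\|e\|^2 .
\end{equation}

\emph{Step 3: comparison by duality.} The $a_L$-adjoint of $E^\circ$ is the ghost-free cycle with all its relaxations performed in reverse order. Run it on an error $y_L=y\in U_L^\circ$. Denote by $y_k,\bar y_k,\bar z_k,z_k$ the analogues of $e_k,\bar e_k,\bar f_k,f_k$. Then
\[
\bar z_k=\bar y_k-(y_{k-1}-z_{k-1}),\qquad z_0=0,\qquad\|z_L\|_L\le\rho^\circ\|y\|_L .
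\]
The energy identity and the bound $\|u'-u\|^2+V^2\lesssim D$ were proved for each group of sweeps and any ordering, so they hold for this cycle too. By \eqref{eq:en1}, \eqref{eq:en2} and Lemma~\ref{le:basic}(c), the squares of its quantities $V$, and of $\beta_k$ of its four sequences, sum to $O(\|y\|^2)$.

Pair each sweep $u\to u+\delta$ of the ghost-point cycle with the corresponding sweep $v\to v+\eta$ of the adjoint cycle. Their defining equations give $a_k(u,\eta)=-(P\delta,\eta)$ and $a_k(\delta^\circ,v)=-(P\delta^\circ,\eta)$. Therefore
\[
a_k(u+\delta,v)-a_k(u,v+\eta)=a_k(\delta-\delta^\circ,v)+(P(\delta-\delta^\circ),\eta)=O\big(\beta(\delta)(\beta(v)+\beta(\eta))\big).
\]
Write $\approx$ for equality up to errors whose absolute values sum over $k$ to $O((\cV+\cB)^{1/2}\|y\|)$. Summing over the sweeps of a smoothing step gives
\[
a_k(f_k,y_k)\approx a_k(\bar f_k,\bar y_k),\qquad a_k(e_k,z_k)\approx a_k(\bar e_k,\bar z_k).
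\]
By \eqref{eq:pert} and the coarse equation of the adjoint cycle,
\[
a_k(\cI_kx_k,\bar y_k)\approx a_k(x_k^\circ,\bar y_k)=a_{k-1}(x_k^\circ,y_{k-1})\approx a_{k-1}(x_k,y_{k-1}),
\]
where $x_k^\circ$ is taken on level $k-1$. Together with \eqref{eq:r}, this shows that $\Delta_k=a_k(f_k,y_k)-a_k(e_k,z_k)$ satisfies
\begin{align*}
\Delta_k&\approx-a_k(\cI_kx_k,\bar y_k)+a_k(\bar e_k,y_{k-1}-z_{k-1})\\
&\approx-a_{k-1}(x_k,y_{k-1})+a_{k-1}(e_{k-1},y_{k-1}-z_{k-1})=\Delta_{k-1}.
\end{align*}
Since $\Delta_0=0$, we get $|\Delta_L|\lesssim(\cV+\cB)^{1/2}\|y\|$. Choose $y=f_L^\circ$. As $\|f_L-y\|\lesssim\cB^{1/2}$, it follows that
\[
\|f_L\|_L\le\rho^\circ\|e\|_L+C(\cV+\cB)^{1/2}.
\]

\emph{Step 4: contraction.} Insert \eqref{eq:Vsum}, \eqref{eq:T} and \eqref{eq:Bsmall}. For $\varepsilon'$ small enough,
\[
\|f_L\|_L\le(\rho^\circ+C\varepsilon)\|e\|_L+C_\varepsilon'\beta_L^\mu(e),\qquad\beta_L^\mu(f_L)\le\sqrt{\varepsilon'}\,\|e\|_L .
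\]
Here $C$ is independent of $\varepsilon$, and $C'_\varepsilon$ is independent of $\varepsilon'$. Take $K=C_\varepsilon'/\varepsilon$, and then $\varepsilon'\le(\varepsilon/K)^2$. We obtain $\tn{f_L}\le(\rho^\circ+(C+1)\varepsilon)\tn e$, which proves the theorem after renaming $\varepsilon$.
\hfill$\square$

\section{Multilinear boundary conditions}\label{sec:lin}

Let $\vt_i=|G_i-(Q_G)_i|/h$ and $t=\max_i\vt_i$. We multiply the equation at $G$ by
\[
\gamma_G=\min\{K_0,1/t\},
\]
where $K_0$ is a large constant. For a grid-aligned boundary the factor $1/t$ makes the matrix symmetric; compare the eliminated scheme of \cite{GFCK}. We show that for an oblique boundary it still gives a positive form. Write a grid function as $U=u+v$, where $u$ holds the internal values and $v$ the ghost values, both extended by zero. Then
\begin{equation}\label{eq:Phi}
m_k(U,\gamma U)=\|u\|_k^2+h^{d-2}\sum_G\Phi_G,\qquad\Phi_G=v_G\Big(\gamma_GBU(G)-\sum_{y\sim G}u_y\Big).
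\end{equation}
Let $Y$ be the set of internal nodes with a ghost neighbour.

\subsection{Flat boundaries}

Take $h=1$, a unit vector $\mathbf n$, and the height function $\delta(x)=\mathbf n\cdot x-b$. Let the internal nodes be any set between $\{\delta<0\}$ and $\{\delta\le0\}$; this freedom is needed for limits of curved boundaries. Put $Q_G=G-\delta(G)\mathbf n$. Let $\cE(u)$ be the sum of $(u_x-u_y)^2$ over the edges contained in $\{|\delta|\le2\}$.

\begin{lemma}\label{le:flat}
There are absolute constants $K_0\ge2$ and $c\in(0,1)$ such that, for finitely supported $U$,
\[
F(U):=(1-c)\,\cE(u)+\sum_G\Phi_G+2|MU|_Y^2-c|v|^2\ge0 .
\]
\end{lemma}

\begin{proof}
We treat $d=3$; for $d=2$ put $n_3=0$ and omit the third direction. By symmetry, let $n_1\ge n_2\ge n_3\ge0$. A ghost point has height $0\le\delta\le n_1$, and $\vt=\delta\mathbf n$, $t=\vt_1$. The boundary operator is
\[
BU(G)=\sum_{\mathbf j\in\{0,1\}^3}c_{\mathbf j}(G)\,U(G-\mathbf j),\qquad c_{\mathbf j}=\prod_i\vt_i^{j_i}(1-\vt_i)^{1-j_i}.
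\]
If $\mathbf j\ne0$ and $c_{\mathbf j}\neq0$, then $G-\mathbf j$ has height less than $n_1$, so it is active.

From $\delta^2\le\delta n_1$ we get $r^2:=\vt_2^2+\vt_3^2\le t(1-t)\le\frac14$. We shall use the elementary bound
\begin{equation}\label{eq:prod}
(1-x)(1-y)\ge\Big(1-\sqrt{(x^2+y^2)/2}\Big)^2>\tfrac5{12}\qquad(x,y\ge0,\ x^2+y^2\le\tfrac14).
\end{equation}
It holds because, for fixed $x^2+y^2$, the product decreases with $x+y$.

In Steps 1--4 we assume that $v_G=0$ whenever $t<1/K_0$. For the other ghost points, $\delta>0$ and $\gamma_G=1/t$. The coefficient of $v_G^2$ in $\Phi_G$ is then
\[
A_G=\alpha p,\qquad\alpha=(1-t)/t,\qquad p=(1-\vt_2)(1-\vt_3)>\tfrac5{12}.
\]
If $t=1$, then $\mathbf n=\mathbf e_1$ and $v_G$ does not occur in $\sum\Phi_G$. So in Steps 1--3 we may take $t<1$.

\emph{Step 1: coupling with internal values.} Write $u_{\mathbf j}=u(G-\mathbf j)$. The part of $\Phi_G$ containing $u$ is $v_G\ell_G$, where
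\begin{align*}
\ell_G={}&\vt_2\big[(1-\tfrac{\vt_3}2)(u_{110}-u_{100})+\tfrac{\vt_3}2(u_{111}-u_{101})\big]
+\vt_3\big[(1-\tfrac{\vt_2}2)(u_{101}-u_{100})+\tfrac{\vt_2}2(u_{111}-u_{110})\big]\\
&-(1-\alpha\vt_2)u_{010}-\big(1-\alpha\vt_3(1-\vt_2)\big)u_{001}+\alpha\vt_2\vt_3(u_{011}-u_{010}).
\end{align*}
Since $u_{000}=0$, each term is a difference along an edge of the cell in direction $2$ or $3$. Give such an edge the weight $\frac34$ if it meets the line $G+\mathbb R\mathbf e_1$, and $\frac14$ otherwise. Let $\cE_G$ be the weighted sum of the squared differences. Each line parallel to $\mathbf e_1$ has at most one ghost point of positive height, so $\sum_G\cE_G\le\cE(u)$.

Let $\chi_i=1$ if $\delta\le n_i$, and $\chi_i=0$ otherwise. If $\chi_i=0$, then $u(G-\mathbf e_i)=0$. Use the Cauchy--Schwarz inequality and $\frac43(1-\frac x2)^2+x^2\le\frac43$ on $[0,1]$. This gives $\ell_G^2\le4A_G(I_0+I_1)\,\cE_G$, with
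\[
I_0=\frac{r^2+\chi_2(1-\alpha\vt_2)^2+\chi_3(1-\alpha\vt_3(1-\vt_2))^2}{3\alpha p},\qquad
I_1=\frac{\alpha\vt_2^2\vt_3^2}p\le\frac{t(1-t)^3}{4p}<\frac1{15}.
\]

\emph{Step 2: coupling between ghost values.} The value at $G'=G-\mathbf j$, $\mathbf j\neq0$, contributes only if its height $\delta'$ is positive. This forces $\mathbf j\in\{\mathbf e_2,\mathbf e_3,\mathbf e_2+\mathbf e_3\}$. We use
\[
|v_Gv_{G'}|\le\frac38\,\frac{\delta'}\delta\,v_G^2+\frac23\,\frac\delta{\delta'}\,v_{G'}^2,\qquad\gamma_G\frac\delta{\delta'}=\gamma_{G'}.
\]
All these couplings are thus bounded by $\sum_G(\frac38I_2+\frac23I_3)A_Gv_G^2$, where
\[
I_2=\sum_{\mathbf j}\frac{c_{\mathbf j}(G)}{c_0(G)}\,\frac{\delta'}\delta,\qquad I_3=\sum_{\mathbf j}\frac{c_{\mathbf j}(G+\mathbf j)}{c_0(G)},
\]
and the sums run over the couplings that occur. As $\delta\le1$, we have $\delta'/\delta\le1-\mathbf j\cdot\vt\le\prod_i(1-\vt_i)^{j_i}$. So the term $\mathbf j$ of $I_2$ is at most $\prod_i\vt_i^{j_i}$, and $I_2\le\vt_2+\vt_3+\vt_2\vt_3<\frac56$.

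For $I_3$, let $\vt^+$ belong to $G+\mathbf j$ and put $y=n_1\,\mathbf n\cdot\mathbf j$. Then $\vt_1^+=t+y\le1$, $\vt_i^+\ge\vt_i$ and $\mathbf j\cdot\vt^+\le y$. Also $\mathbf j\cdot\vt\le ty/(t+y)\le\frac14$. Hence
\[
\frac{c_{\mathbf j}(G+\mathbf j)}{c_0(G)}\le\frac43\cdot\frac{1-t-y}{1-t}\prod_i(\vt_i^+)^{j_i}.
\]
The product is at most $y$ for $\mathbf j=\mathbf e_2,\mathbf e_3$, and at most $y^2/4$ for their sum. Maximizing in $y$ gives $I_3\le(\frac23+\frac4{81})(1-t)\le\frac34(1-t)$.

\emph{Step 3: the diagonal dominates.} We claim that
\begin{equation}\label{eq:budget}
I:=I_0+\tfrac1{15}+\tfrac38I_2+\tfrac12(1-t)<0.96 .
\end{equation}
\begin{itemize}
\item Let $\delta>n_2$. Then $I_0\le t^2/(3p)\le\frac45t^2$. On the disc $(t-\frac12)^2+r^2\le\frac14$, the maximum of $t+\frac87r/\sqrt2$ is $\frac87$. By \eqref{eq:prod}, $t^2/(3p)\le\frac{64}{147}<\frac9{20}$. The function $\min\{\frac45t^2,\frac9{20}\}+\frac12(1-t)$ has its maximum $0.575$ at $t=\frac34$. Hence $I\le0.575+\frac1{15}+\frac5{16}<0.955$.

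\item Let $n_3<\delta\le n_2$. Then $t^2+\vt_3^2\le\vt_2(1-\vt_2)\le\frac14$. So $t\le\frac12$ and $\vt_3^2\le\frac18\le\frac14(1-\vt_2)$. Since $\vt_2\le\alpha\vt_2\le1$, we have $\vt_2^2+(1-\alpha\vt_2)^2\le1-\vt_2$. By \eqref{eq:prod},
\[
I_0\le\frac{5t}{12(1-t)(1-\vt_3)}\le t .
\]
Only $\mathbf j=\mathbf e_3$ contributes to $I_2$, so $I_2\le8^{-1/2}$. Hence $I\le\frac34+\frac1{15}+\frac38\,8^{-1/2}<0.95$.

\item Let $\delta\le n_3$. Then $t^2\le\vt_3-2\vt_3^2\le\frac18$, so $(1-t)^2>\frac5{12}>t$ and $\alpha(1-\vt_2)\ge1$. As before, the numerator of $I_0$ is at most $(1-\vt_2)+(1-\vt_3)$. Thus $I_0\le2t/(3(1-t)^2)\le\frac85t$, and $I_2=0$. Hence $I\le\frac12+\frac1{15}+\frac{11}{10}\,8^{-1/2}<0.956$.
\end{itemize}
Now $|v_G\ell_G|\le0.99\,\cE_G+(I_0+I_1)A_Gv_G^2/0.99$. With \eqref{eq:budget} this gives
\[
\sum_G\Phi_G\ge-0.99\,\cE(u)+0.03\sum_GA_Gv_G^2 .
\]

\emph{Step 4: ghost points far from the boundary.} If $t\le\frac12$, then $A_G\ge\frac5{12}$. If $t>\frac12$, then $\delta>n_2$, because $n_1n_2\le\frac12$. The internal neighbour of $G$ is then $x=G-\mathbf e_1$. Every other neighbour of $x$ has height at most $n_2$, so it is internal or a ghost point with $t\le\frac12$. The row of $M$ at $x$ expresses $v_G$ through $MU(x)$, $u_x$ and the values at these neighbours. Summation along lines parallel to $\mathbf e_1$ gives $|u|^2_{\{\delta\ge-2\}}\lesssim\cE(u)$. Therefore, for an absolute $c_1>0$,
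\[
0.995\,\cE(u)+\sum_G\Phi_G+|MU|_Y^2\ge c_1\big(\cE(u)+|v|^2\big).
\]

\emph{Step 5: ghost points close to the boundary.} For general $U$, let $v_0$ be the part of $v$ at points with $t<1/K_0$, and apply Step 4 to $U-v_0$. At every ghost point, $\gamma_Gc_{\mathbf j}\le1$ for $\mathbf j\ne0$. If $t<1/K_0$, then also $\gamma_Gc_0\ge K_0-3$. The terms of $\sum\Phi_G$ containing $v_0$ are thus at least
\[
K_0|v_0|^2-C|v_0|\big(\cE(u)+|v|^2\big)^{1/2},
\]
with $C$ independent of $K_0$. Moreover $|M(U-v_0)|_Y^2\le2|MU|_Y^2+C|v_0|^2$. The lemma follows for $K_0$ large and $c$ small.
\end{proof}

\subsection{Curved boundaries}

\begin{proposition}\label{pr:coer}
Let $\Omega$ be of class $C^1$ and $h_0$ sufficiently small. On every grid satisfying \eqref{eq:band}, including uniform grids, the multilinear scheme satisfies
\begin{equation}\label{eq:coer}
\|U\|^2\lesssim m_k(U,\gamma U)+2|M_kU|_Y^2\qquad(U\in U_k).
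\end{equation}
\end{proposition}

\begin{proof}
Scale to $h=1$. Define $F$ as in Lemma~\ref{le:flat}, with $\cE$ summed over the edges in $\Sigma^3$. This is a quadratic form with bounded coefficients and bounded stencil, and it involves only nodes in $\Sigma^{2\kappa}$. Take a partition of unity $\sum_i\psi_i^2=1$ with bounded overlap, supports of diameter $\Lambda$ and Lipschitz constants $O(1/\Lambda)$. Then
\[
F(U)-\sum_iF(\psi_iU)=\frac12\sum_{x,y}F_{xy}U_xU_y\sum_i(\psi_i(x)-\psi_i(y))^2=O(\Lambda^{-2})\,|U|^2_{\Sigma^{2\kappa}}.
\]

Fix $\Lambda$, and consider any sequence of supports meeting the strip, with $h\to0$. Along a subsequence the rescaled domains converge locally to a half-space, and the classification of the nodes near the support is constant. The coefficients of $F$ converge to those of a configuration of Lemma~\ref{le:flat}, possibly with more edges in $\cE$. Here we use that inactive vertices have weight zero in the limit, and that the side on which the cell lies in direction $i$ is immaterial when $\vt_i\to0$. Hence $F(\psi_iU)\ge-o(1)|\psi_iU|^2_{\Sigma^{2\kappa}}$, uniformly in $i$.

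For $\Lambda$ large and then $h$ small, we get $F(U)\ge-\varepsilon\|U\|^2$ with $\varepsilon$ arbitrarily small. Since $\cE(u)\le\|u\|_k^2$ and $\|U\|^2\lesssim\|u\|_k^2+|v|^2$, the claim follows from \eqref{eq:Phi}.
\end{proof}

\noindent{\it Proof of Theorem~\ref{th:lin}.}
Condition (S) follows from \eqref{eq:coer}, because $\|\gamma U\|\lesssim\|U\|$ and $|MU|_Y$ is bounded by a multiple of the supremum in \eqref{eq:infsup}.

For (R), Lemma~\ref{le:near} applies with $Z=\cA_k$ and gives the estimate for $|\zeta|\le\zeta_0$. As $Y$ has no ghost point, $\zeta_0$ is the same for all $\Delta\tau_G\le\tau_0\le1$. For $|\zeta|\ge\zeta_0$, \eqref{eq:accr} gives
\[
\operatorname{Re}\big((P+\zeta^{-1}M)U,U\big)\ge d|u|^2+\tau_0^{-1}|v|^2-C(1+\zeta_0^{-1})|v||U|,
\]
with $C$ independent of $\Delta\tau$. The right-hand side is at least $|U|^2$ if $\tau_0$ is small.
\hfill$\square$

\subsection{One boundary relaxation per cycle}

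The threshold $n_0$ can be avoided if the coarse levels carry no ghost points. Consider the following iteration. First freeze the ghost values of level $L$ and apply one ghost-free cycle to the internal values. Then relax all ghost values simultaneously, once, with a constant $\Delta\tau$. This is an iteration of inexact Uzawa type. It is the idealized relaxation {\tt REL-BC} of \cite{CMS}, with the exact internal solve replaced by one cycle.

\begin{proposition}\label{pr:one}
Under the assumptions of Proposition~\ref{pr:coer}, there are $c,\tau_1>0$ such that, for $0<\Delta\tau\le\tau_1$, this iteration contracts with factor $1-c\,\Delta\tau$ in a norm uniformly equivalent to $\|\cdot\|$. This holds for all $w\ge\kappa$, $\nu_1,\nu_2\ge1$ and $\nu_b\ge0$.
\end{proposition}

\begin{proof}
Let $Hv\in U_L$ have ghost values $v$ and be $a_L$-orthogonal to $U_L^\circ$. Then $\|Hv\|\simeq|v|$, and \eqref{eq:coer} gives $(BHv,\gamma v)\gtrsim|v|_\gamma^2:=(\gamma v,v)$. Write the error as $y+Hv$ with $y\in U_L^\circ$. One iteration produces
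\[
v'=v-\Delta\tau\,B(Hv+E^\circ y),\qquad y'=E^\circ y+(H-I)(v-v').
\]
By Theorem~\ref{th:main}(i), there are $c_0,C>0$ such that, for small $\Delta\tau$,
\[
|v'|_\gamma\le(1-c_0\Delta\tau)|v|_\gamma+C\Delta\tau\|y\|_L,\qquad\|y'\|_L\le(\rho_*+C\Delta\tau)\|y\|_L+C\Delta\tau|v|_\gamma .
\]
The norm $|v|_\gamma+\frac{c_0}{2C}\|y\|_L$ therefore contracts by $1-c_0\Delta\tau/2$ when $\Delta\tau$ is small enough.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have analyzed the ghost-point V-cycle for the Dirichlet Poisson problem on quadtrees and octrees whose finest level covers the boundary. If the scheme and its relaxation are stable on uniform grids, a sufficiently large fixed band width and number of sweeps give uniform convergence at linear cost. The ghost points then add at most a prescribed amount to the contraction number of the ghost-free cycle. For the multilinear scheme on $C^1$ domains with small relaxation parameters, both stability conditions hold in 2D and 3D.

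To cover the stencil and parameters of \cite{CMS}, it remains to check (S) for quadratic interpolation and (R) for the BLFA values of $\Delta\tau$. Neither check involves coarse grids, transfer operators or adaptivity. Our results make no claim about the value $0.119$ sought there with three sweeps. Neumann conditions, and grids whose resolution changes along the boundary, are also outside the present analysis.

\end{document}
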